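# When Are Correlated Equilibria of End-to-end Congestion Control Fair?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Pan model end-to-end congestion control as an unknown game, show that their bandit algorithm LUC approaches correlated equilibria, and explain its measured fairness by this convergence. In this paper, we ask on which networks correlated equilibrium implies fairness. We give a complete answer for smooth links with log-concave delivery probabilities, and for a family of non-concave utilities that includes goodput and a fluid form of the PCC-Vivace utility. Suppose that each component of the network either is a dumbbell or has at most two flows per link. Then the only correlated equilibrium is a fair Nash equilibrium, and every ε-correlated equilibrium is within mean squared distance O(ε) of it. On every other topology, there are links for which an exact correlated equilibrium starves a flow: its rate never exceeds 3, although every pure Nash equilibrium gives it an arbitrarily large rate. If only external regret is controlled, starvation is possible as soon as any link is shared. Both topologies on which the fairness of LUC was tested are on the fair side, but duplicating any flow of the parking lot moves it to the other side.**

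## I. Introduction

A congestion controller is expected to share a link fairly with copies of itself. For utility-based controllers such as PCC-Vivace [2], the usual argument has two steps: learning leads to a Nash equilibrium, and that equilibrium is fair. The first step rests on concavity assumptions [3].

Huang, Liu and Pan [1], pursuing a question of Karp et al. [4], removed those assumptions. Their algorithm LUC has vanishing swap regret under bandit feedback, so the joint play approaches the set of correlated equilibria. They observe fair sharing on a dumbbell and on a parking lot, and attribute it to this convergence.

That explanation needs the correlated equilibria themselves to be fair, and they can be far more numerous than the Nash equilibria. Does the absence of swap regret force flows to share? We show that the answer is decided by the topology.

Our contributions are as follows:

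- We identify two kinds of networks on which the correlated equilibrium is unique and fair, without concavity of the utilities. There, the regret bound of LUC gives a time-averaged squared distance of $\tilde O(T^{-1/3})$ from the fair rates after $T$ rounds.
- We prove that there are no other such networks. Every other topology admits a correlated equilibrium, supported on four profiles, with an arbitrarily large rate ratio. Suitable no-swap-regret bandit learners realize it.
- We show that vanishing external regret does not exclude starvation on any topology with a shared link. This identifies what swap regret adds to congestion control.

Sec. II discusses earlier work, and Sec. III gives the model. Sec. IV constructs the starving equilibria, and Sec. V states the results. Sec. VI discusses their implications and limits, and Sec. VII concludes. The detailed proofs are in the Appendix.

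## II. Related Works

We review three lines of work and indicate what we take from them.

**Game-theoretic Congestion Control:** Our utilities cover those of window games [5] and Vivace [2], within the fluid network model of Kelly et al. [6]. Arun et al. [7] derive starvation from non-congestive delay jitter, which our model does not have. Milchtaich [8] and Richman and Shimkin [9] characterize the topologies on which routing games have unique Nash equilibria. We know of no earlier characterization of this kind for correlated equilibria.

**Uniqueness of Correlated Equilibrium:** A single link is a Cournot market. Liu [10] proved uniqueness for linear markets, and Yi [11] for a class of nonlinear ones. The standard general criteria are a strictly concave potential [12], diagonal strict concavity [13], and strict social concavity [3], [14]. Each makes a player's utility concave in its own action, which can fail here. Sandomirskiy and Wincelberg [15] recently characterized uniqueness of coarse correlated equilibrium. That property is stronger than uniqueness of correlated equilibrium (see also [20]), and Proposition 2 shows that it can fail on every topology with a shared link.

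**Equilibrium Learning:** We use Neyman's idea [12] of deviating a short way toward the equilibrium. The inequality that makes it work is a weighted form of variational stability [17], and Ahunbay [18] studies such certificates in general. With two flows per link, qualitative uniqueness comes from the classical diagonal-dominance argument [16], to which we add a linear error bound. The schedule-and-switch learners in Corollary 2 adapt a standard construction (see [19]) to bandit feedback.

## III. Model and Problem Formulation

### A. Game Model

There are $N$ flows and finitely many links. Flow $n$ has a fixed set of links $\mathcal L_n$ and chooses a rate $w_n\in W_n=[1,M_n]$, where $M_n>1$ is its *cap*. A private access link is represented only by the cap, so every link of the model carries at least two flows. The *topology* is the family $(\mathcal L_n)_n$. As in [6], the load of link $l$ is $s_l=\sum_{n:\,l\in\mathcal L_n}w_n$.

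Each link has two $C^2$ curves on $[0,\infty)$:

- a delivery probability $P_l>0$, which is nonincreasing and log-concave, with $P_l(0)=1$;
- a delay penalty $d_l$, which is nondecreasing and convex, with $d_l(0)=0$.

A link is *ideal* if $P_l\equiv1$ and $d_l\equiv0$. All flows have the same concave $C^2$ reward $U$ on $[1,\infty)$, with $0<U'\le1$. The utility of flow $n$ is

$$u_n(w)=U(w_n)-w_n\Big(1-\prod_{l\in\mathcal L_n}P_l(s_l)\Big)-w_n\sum_{l\in\mathcal L_n}d_l(s_l).\tag{1}$$

Without delay penalties, $U(y)=y$ gives goodput, and $U(y)=y/(1+c)$ gives, up to scale, goodput minus a charge $c\ge0$ per lost packet [5]. The choice $U(y)=y^{0.9}/11.35$ gives the Vivace utility up to scale, with its latency term modeled as a function of load. The utility need not be concave in $w_n$, as goodput with $P_l(s)=e^{-s^2/100}$ shows.

### B. Problem Formulation

**Definition 1.** *A distribution on $\prod_nW_n$ is an ε-correlated equilibrium if*
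$$\mathbf E\,[u_n(F(w_n),w_{-n})-u_n(w)]\le\epsilon$$
*for every $n$ and every measurable $F:W_n\to W_n$. For $\epsilon=0$ it is a correlated equilibrium. It is coarse if only constant maps $F$ are tested.*

The swap regret of a flow after $T$ rounds is $T$ times its largest such gain under the empirical distribution of play, with $F$ ranging over maps of its action set.

Our benchmark for fairness is what Nash equilibria guarantee. Let $r_l=-P_l'/P_l$, which is nonnegative and nondecreasing. The *condition* of a route is
$$\sigma=(Q,R,D,E)=\Big(\prod P_l,\ \sum r_l,\ \sum d_l,\ \sum d_l'\Big),$$
taken over its links at their loads. The marginal utility $g_n=\partial u_n/\partial w_n$ equals $g(w_n,\sigma_n)$, where

$$g(y,\sigma)=U'(y)-1+Q(1-yR)-D-yE.\tag{2}$$

Put $\kappa=QR+E$. If $\kappa=0$, then $r_l$ and $d_l'$ vanish on $[0,s_l]$ along the route, and so $g(y,\sigma)=U'(y)>0$.

Call $\tilde\sigma$ *milder* than $\sigma$ if its $Q$ is no smaller and its other entries are no larger. Lowering loads or deleting links makes a condition milder.

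**Lemma 1.** *Let $g(y,\sigma)\ge0$, let $\tilde y\le y$, and let $\tilde\sigma$ be milder than $\sigma$. Then $g(\tilde y,\tilde\sigma)\ge g(y,\sigma)$. If $\tilde y<y$, then also $g(\tilde y,\tilde\sigma)>0$.*

*Proof.* Since $U'\le1$, (2) gives $1-yR\ge0$. Hence $g(y,\tilde\sigma)\ge g(y,\sigma)$. By concavity of $U$, we have $g(\tilde y,\tilde\sigma)\ge g(y,\tilde\sigma)+(y-\tilde y)\tilde\kappa$. This gives the first claim, and the second when $\tilde\kappa>0$. When $\tilde\kappa=0$, the marginal utility is $U'(\tilde y)>0$. □

By Lemma 1, a rate is a best response exactly when

$$g_n\ge0\ \text{ if }w_n>1,\qquad g_n\le0\ \text{ if }w_n<M_n.\tag{3}$$

A pure Nash equilibrium therefore exists, by Brouwer's theorem applied to the projection of $w+(g_n(w))_n$ onto $\prod_nW_n$.

**Proposition 1.** *If flow $j$ crosses every non-ideal link of flow $n$, then $w_n\ge\min\{w_j,M_n\}$ at every pure Nash equilibrium.*

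*Proof.* Otherwise (3) gives $g_j\ge0\ge g_n$, while Lemma 1 gives $g_n>0$. □

Thus flows on the same route receive equal rates up to their caps, and crossing extra links gives no advantage. We ask which topologies extend this guarantee to correlated equilibria.

**Definition 2.** *Join two flows if they share a link. A connected component is a dumbbell if each of its links carries all of its flows. It is pairwise if each of its links carries two flows. A topology is safe if every component is a dumbbell or pairwise.*

## IV. The Starvation Construction

We first reduce unsafe topologies to two patterns.

**Lemma 2.** *An unsafe topology has links $A,B$ that, after renumbering the flows, form one of these patterns.*

- *Type I: flows 1 and 2 use both links, and flow 3 uses $A$ but not $B$.*
- *Type II: flows 1 and 2 use $A$ but not $B$, flow 3 uses both, and flow 4 uses $B$ but not $A$.*

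*Proof.* Take a component of neither kind, and in it a link with at least three flows. Some other link has a different set of flows that meets this set, since otherwise the component is a dumbbell. If the two sets share at least two flows, we obtain Type I. If they share exactly one, we obtain Type II. □

Fix $C\ge10$. Make all other links ideal and all delay penalties zero. Flows 1, 2 and 3 have cap $C$, and flow 4 of Type II has cap $2C$. Every remaining flow is a *bystander*, which has cap 2 and always sends 2. From now on, loads are written after subtracting 2 for each bystander on the link. The *victim* $v$ is flow 3 in Type I and flow 1 in Type II.

The construction has two large parameters, $H\ge2$ and $\beta$. Put $\eta=1/4$ and $\zeta=1/(12H)$. Table I lists the profiles, whose probabilities are proportional to the weights. Its $X$ rows define the base loads $a$ and $b$. Let $z$ be the rate of flow 3 in $Y$.

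TABLE I: The Starving Distributions

| Type | Profile | Rates | Load on $A$ | Load on $B$ | Weight |
|---|---|---|---|---|---|
| I | $X_1$ | $(C,\ C-\eta,\ 2)$ | $a$ | $b$ | $1$ |
| I | $X_2$ | $(C-\eta,\ C,\ 2)$ | $a$ | $b$ | $1$ |
| I | $Y$ | $(C-\eta,\ C-\eta,\ 2+\eta+\zeta)$ | $a+\zeta$ | $b-\eta$ | $\alpha$ |
| I | $Z$ | $(C,\ C,\ 2)$ | $a+\eta$ | $b+\eta$ | $\tau$ |
| II | $X$ | $(2,\ 2,\ C,\ 2C-\eta)$ | $a$ | $b$ | $1$ |
| II | $Y$ | $(2+\eta,\ 2+\eta,\ C-2\eta+\zeta,\ 2C)$ | $a+\zeta$ | $b-\eta+\zeta$ | $\alpha$ |
| II | $Z_1$ | $(2+\eta,\ 2,\ C,\ 2C)$ | $a+\eta$ | $b+\eta$ | $\tau$ |
| II | $Z_2$ | $(2,\ 2+\eta,\ C,\ 2C)$ | $a+\eta$ | $b+\eta$ | $\tau$ |

The $Z$ profiles will be rare, but the loss on $A$ rises so steeply there that the victim gains nothing by speeding up. On a dumbbell, the same slope would push the fast flows back even harder. Here they barely feel it, because in those profiles they lose almost everything on $B$ anyway.

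Below, to *continue* a delivery curve past a point means to extend its logarithm by the second-order Taylor polynomial at that point. This preserves all the assumptions of Sec. III.

**Link $A$.** Write $P_A=1-L$ and
$$m(y,s)=U'(y)-L(s)-yL'(s).$$
For $s\le a+\zeta$, let $L(s)=\lambda(s-a)_+^3$, where $\lambda(\zeta^3+3z\zeta^2)=U'(z)$. Then

$$m(z,a+\zeta)=0,\tag{4}$$

and $L'(a+\zeta)<1/2$. Extend $L'$ as a nondecreasing $C^1$ function that equals $1$ on $[a+2\zeta,a+\eta-\zeta]$ and equals $H$ on $[a+\eta,a+\eta+2\zeta]$. Up to load $a+\eta+2\zeta$, the loss $L$ is convex and at most $\eta+3H\zeta=1/2$, so $P_A$ is positive and log-concave. Continue $P_A$ past that load.

**Link $B$.** Let $P_B(s)=P_0(s)\exp(-\beta(s-b)_+^3)$. In Type I, take $P_0\equiv1$. In Type II, take $P_0(s)=1-\nu(s-b+\eta/2)_+^3$ for $s\le b$, where
$$\nu\big((\eta/2)^3+3(2C-\eta)(\eta/2)^2\big)=U'(2C-\eta),$$
and continue it past $b$. This choice gives $P_0(b)>0$ and makes the marginal utility of flow 4 vanish at $X$.

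**Weights.** Define $\tau$ and $\alpha$ by

$$\text{I:}\quad 2U'(2)+\tau\,m(2,a+\eta)=0,\qquad U'(C-\eta)+\alpha\,m(C-\eta,a+\zeta)=0;\tag{5}$$

$$\text{II:}\quad U'(2)+\tau\,m(2,a+\eta)=0,\qquad \alpha\,m(2+\eta,a+\zeta)+\tau\,m(2+\eta,a+\eta)=0.\tag{6}$$

## V. Analytical Results

Throughout, $U$ is any reward allowed in Sec. III.

### A. Fairness on Safe Topologies

**Theorem 1.** *On a safe topology, for all curves and caps, there are a pure Nash equilibrium $w^*$ and a constant $\Gamma$ such that every ε-correlated equilibrium satisfies*
$$\mathbf E\,\|w-w^*\|_2^2\le\Gamma\epsilon .$$
*In particular, $w^*$ is the only correlated equilibrium.*

*Proof Sketch.* Each flow considers moving part of the way toward $w_n^*$, by a fraction that depends only on its own rate. We choose the fractions so that the gains sum to $\Omega(\|w-w^*\|_2^2)$ at every profile. On a dumbbell, equal fractions work because all flows see the same condition. On a pairwise component, the flow farthest from equilibrium always gains, and we make its gain dominate. Appendix A gives the proof. □

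We use the guarantee stated in [1, Theorem 1]: with $K$ actions, utilities in $[0,1]$ and $T\ge K^2$, LUC has swap regret $O(K\sqrt{T\log(K/\delta)})$ with probability at least $1-\delta$. Utilities are normalized affinely.

**Corollary 1.** *On a safe topology, let each flow use $K\ge2$ equally spaced rates spanning $W_n$ and have swap regret at most $S$. Then*
$$\frac1T\sum_{t=1}^T\|w^t-w^*\|_2^2=O\Big(\frac ST+\frac1{K^2}\Big).$$
*For LUC with $K=\lceil T^{1/6}\rceil$, this is $O(T^{-1/3}\sqrt{\log(NT/\delta)})$ with probability at least $1-\delta$. The constants depend on the instance.*

*Proof.* Round any deviation $F(y)$ randomly to its two neighboring grid points, preserving its mean. Since $u_n$ is $C^2$, this changes the expected utility by $O(K^{-2})$. The rounded deviation is a mixture of maps of the grid, so it gains at most $S/T$. Apply Theorem 1, with a union bound over the flows for LUC. □

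### B. Starvation on All Other Topologies

**Theorem 2.** *On an unsafe topology, for every $C\ge10$, there are curves, caps, two flows $v,j$ with cap $C$, and a correlated equilibrium on four profiles, such that:*

1. *flow $j$ crosses every non-ideal link of flow $v$;*
2. *$w_v\le3$ and $w_j\ge C-1$ in all four profiles;*
3. *$w_v\ge C/3$ at every pure Nash equilibrium.*

*Proof Sketch.* Use Sec. IV, with $j=1$ in Type I and $j=3$ in Type II. The curves and weights make every rate below a cap stationary, and the shape of the curves makes these rates globally optimal. A flow at its cap on $B$ could escape the $Z$ profiles by slowing down, but for large $H$ they are too rare to justify it. Appendix B gives the proof. □

**Corollary 2.** *In this instance, take any finite action sets containing the rates used by the equilibrium. There are bandit algorithms, one per flow, for which the following hold with probability $1-o(1)$. Each has swap regret $O(T^{0.9})$ against arbitrary opponents. When they play together, $w_v^t\le3$ in all but $O(T^{3/4})$ rounds.*

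*Proof.* Fix a schedule $\bar w^t$ of the four profiles in which every prefix has the equilibrium counts up to $O(1)$. Each flow follows its coordinate, except that with probability $T^{-1/4}$ it probes a uniformly random action. From its probes it forms importance-weighted estimates of
$$\sum_{i\le t}\mathbf 1[\bar w_n^i=y]\,u_n(y',w^i_{-n})\qquad\text{for all }t,y,y'.$$
The increments are $O(T^{1/4})$. By Azuma's inequality, with probability $1-o(1)$ all errors are at most $T^{0.8}$ and there are $O(T^{3/4})$ probes.

The flow switches permanently to LUC once the estimated swap regret of its schedule exceeds $T^{0.9}$. This gives the regret bound. In joint play, before any switch, the true regret of each schedule is $O(T^{3/4})$ and its estimate is $O(T^{0.8})$. Hence no flow switches. □

### C. External Regret

**Proposition 2.** *On any topology with a link, and for every $C\ge10$, some curves and caps admit a coarse correlated equilibrium in which a flow always sends at most 3, although every pure Nash equilibrium gives it at least $C/3$.*

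*Proof.* Take two flows on one link, each with cap $C$. Make the other flows bystanders and the other links ideal, and use no delay penalties. Let $P(s)=\exp(-\beta(s-C-2)_+^3)$, and mix $(2,C)$ and $(3,C-1)$ equally. No packet is lost, so the bystanders have their largest possible utility.

Each of the two flows uses rates $k$ and $k+1$ for some $k\ge2$, and earns $\bar u=(U(k)+U(k+1))/2$. Choose $t\in(0,1)$ with $U(k+t)<\bar u$. As $\beta\to\infty$, uniformly in $y$, a fixed rate $y$ earns at most

- $U(k+t)$, if $y\le k+t$;
- $U(y)-y/2+o(1)$, if $k+t\le y\le2k$;
- $U(y)-y+o(1)$, if $y\ge2k$.

Since $U(y)\le U(k)+y-k$ for $y\ge k$, the last two are at most $U(k)+o(1)$. So no fixed rate is profitable for large $\beta$. The Nash claim follows as in the last step of Appendix B. □

## VI. Discussion

**The test topologies.** The dumbbell of [1] is safe with any number of flows. Its parking lot has one long flow and two disjoint cross flows, so it is pairwise and also safe. A second long flow creates Type I, and a second copy of a cross flow creates Type II.

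**A remedy for goodput.** Replacing goodput by its logarithm leaves best responses to pure profiles unchanged. The new game has the strongly concave potential $\sum_n\log w_n+\sum_l\log P_l(s_l)$, a penalized proportional-fairness objective [6]. A smooth, strictly concave potential on compact convex action sets forces a unique correlated equilibrium [12]. Log-goodput is therefore fair on every topology. It also follows that the goodput game has only one pure Nash equilibrium, so Theorem 2 is not caused by a choice among several.

**Limits.** Smoothness is necessary. With goodput and $P(s)=e^{-(s-c)_+}$, every feasible split of $c$ is already a Nash equilibrium. In particular, our results do not cover an idealized drop-tail link. The loads also ignore thinning by upstream drops, which is exact when congestion is signaled by marking.

The constant $\Gamma$ depends on the curves, and the curves of Theorem 2 are steep. That theorem shows that a swap-regret guarantee cannot imply fairness on an unsafe topology. It does not show that LUC itself selects the starving equilibrium.

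## VII. Conclusion

For the utilities (1), correlated equilibrium guarantees fair rates exactly on networks whose components are dumbbells or pairwise. On all others it permits unbounded starvation. It remains open which equilibria LUC selects on unsafe topologies, and how unfair they can be when the slopes of the link curves are bounded.

## Appendix

### A. Proof of Theorem 1

Components are independent games, so assume that there is only one. Fix a pure Nash equilibrium $w^*$, and put $\Delta=w-w^*$ and $G_n=-\Delta_ng_n(w)$. It suffices to find continuous positive functions $h_n$ and a constant $\gamma>0$ with

$$\sum_nh_n(w_n)\,G_n(w)\ge\gamma\|\Delta\|_2^2\quad\text{for all }w.\tag{7}$$

Indeed, let $\bar h$ bound all $h_n$, and let $\Lambda>0$ bound all $|\partial^2u_n/\partial w_n^2|$. Put $t=\min\{1/\bar h,\ \gamma/(\Lambda\bar h^2)\}$. The map $F_n(y)=y+t\,h_n(y)(w_n^*-y)$ takes values in $W_n$. By Taylor's theorem it gains at least $t\,h_nG_n-\Lambda t^2\bar h^2\Delta_n^2/2$. Summing over $n$ and taking expectations gives $N\epsilon\ge(t\gamma/2)\,\mathbf E\|\Delta\|_2^2$.

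**Dumbbells.** We take $h_n\equiv1$. The common condition depends only on $s=\sum_nw_n$, so write $g(y,s)$ and $\kappa(s)$. Let $s^*=\sum_nw_n^*$ and $y^*=\max_nw_n^*$. Proposition 1 gives $w_n^*=\min\{y^*,M_n\}$.

If $g(y^*,s^*)>0$, then Lemma 1 and (3) put every flow at its cap, and Lemma 1 gives $g_n>0$ at all profiles. If $g(y^*,s^*)<0$, then $y^*=1$, and Lemma 1 gives $g_n<0$ at all profiles. In both cases compactness gives $G_n\ge c|\Delta_n|$ for some $c>0$, which implies (7).

Now let $g(y^*,s^*)=0$. For each $n$, either $w_n^*=y^*$ or $w_n\le w_n^*<y^*$. In both cases, concavity of $U$ gives
$$(w_n^*-w_n)\big(g(w_n,s)-g(y^*,s)\big)\ge\kappa(s)\Delta_n^2.$$
Summing over $n$,

$$\sum_nG_n\ge(s^*-s)\,g(y^*,s)+\kappa(s)\|\Delta\|_2^2.\tag{8}$$

By Lemma 1, $g(y^*,s)$ is nonnegative for $s\le s^*$ and nonpositive for $s\ge s^*$. So the first term is nonnegative. If $\kappa(s)=0$, then $g(y^*,s)>0$, so $s<s^*$ and the first term is positive. In particular, $\kappa(s^*)>0$. Thus $\sum_nG_n/\|\Delta\|_2^2$ is positive for $w\ne w^*$ and bounded away from zero near $w^*$. Compactness gives (7).

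**Pairwise components.** Let $\rho=\|\Delta\|_\infty$.

*Step 1: near $w^*$.* Suppose that $g_n(w^*)=0$, and regard (2) as a function of $y$ and the link loads. At $w^*$, its derivative in $y$ is $U''-\kappa=:-c_n<0$. By Lemma 1, its derivative in $s_l$ is some $-c_{nl}\le0$. Hence $g_n(w)=-(J\Delta)_n+o(\rho)$, where
$$(J\Delta)_n:=c_n\Delta_n+\sum_{l\in\mathcal L_n}c_{nl}\big(\Delta_n+\Delta_{j(l)}\big)$$
and $j(l)$ is the other flow on $l$.

If $g_n(w^*)\ne0$, then (3) gives $G_n\ge\Delta_n^2$ near $w^*$. In that case set $(J\Delta)_n=\Delta_n$ and $c_n=1$. In both cases, $G_n\ge\Delta_n(J\Delta)_n-o(\rho^2)$.

The matrix $J$ is nonnegative, with $J_{nn}-\sum_{j\ne n}J_{nj}=c_n>0$. Let $\bar J$ be $J$ with its off-diagonal entries negated. The Neumann series shows that $\bar J^{-1}$ is nonnegative with positive diagonal, so $p^\top=\mathbf 1^\top\bar J^{-1}$ is positive. The matrix $\operatorname{diag}(p)\bar J$ has row sums $p_nc_n$ and column sums $1$. Using $2|\Delta_n\Delta_j|\le\Delta_n^2+\Delta_j^2$, we get
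$$\sum_np_n\Delta_n(J\Delta)_n\ge\sum_n\frac{p_nc_n+1}{2}\,\Delta_n^2 .$$
So there is $\rho_0>0$ such that

$$\sum_np_nG_n\ge\|\Delta\|_2^2/4\quad\text{whenever }\rho\le\rho_0.\tag{9}$$

*Step 2: the farthest flow.* We claim that $G_n>0$ whenever $|\Delta_n|=\rho>0$. Each link of flow $n$ carries only one other flow. If $\Delta_n=-\rho$, the loads on its route are therefore at most those at $w^*$. Also $g_n(w^*)\ge0$ by (3), so Lemma 1 gives $g_n(w)>0$. If $\Delta_n=\rho$, those loads are at least those at $w^*$, and $g_n(w^*)\le0$. Lemma 1 then forces $g_n(w)<0$. This proves the claim.

By compactness, there are $\theta\in(0,1)$ and $c>0$ such that $G_n\ge c$ whenever $\rho\ge\rho_0/4$ and $|\Delta_n|\ge\theta\rho$.

*Step 3: combining the two.* Let $\bar G$ bound all $|G_n|$, and define
$$h_n(w_n)=p_n+(2|\Delta_n|/\rho_0)^k,\qquad \Psi=\sum_n(2|\Delta_n|/\rho_0)^kG_n .$$
For large $k$ we have
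$$\Psi\ge(2\rho/\rho_0)^k(c-N\bar G\theta^k)\ge\tfrac c2(2\rho/\rho_0)^k\quad\text{if }\rho\ge\rho_0/4,$$
$$|\Psi|\le N\bar G\,2^{2-k}(2\rho/\rho_0)^2\le\|\Delta\|_2^2/8\quad\text{if }\rho\le\rho_0/4 .$$
With (9), the left side of (7) is at least $\|\Delta\|_2^2/8$ for $\rho\le\rho_0$. For $\rho\ge\rho_0$ it is at least $c\,2^{k-1}-\bar G\sum_np_n$, which exceeds $1$ for large $k$. Since $\Delta$ is bounded, (7) follows. □

### B. Proof of Theorem 2

Claims 1 and 2 can be read from Table I. We verify that the distribution is a correlated equilibrium, and then prove claim 3.

**The weights are positive.** For $s>a$, the function $m(y,s)$ is strictly decreasing in $y$. Also $m(2,a+\eta)\le1-2H$. Hence $\tau>0$, and in both types the $Z$ profiles have total weight at most $2/(2H-1)$.

In Type I we have $C-\eta>z$, so (4) and (5) give $\alpha>0$. In Type II we have $2+\eta<z$, so $0<m(2+\eta,a+\zeta)\le U'(2)$. Moreover,
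$$-\tau\,m(2+\eta,a+\eta)\ge-\tau\,m(2,a+\eta)=U'(2).$$
Thus (6) gives $\alpha\ge1$.

Now fix a flow $n$ and a rate $y$ that it uses. Let $\Phi(x)$ be the weighted sum of $u_n(x,w_{-n})$ over the profiles with $w_n=y$. We must show that $x=y$ maximizes $\Phi$ on $W_n$.

**Rates below the cap, for flows on $A$.** Let $\Phi_A$ be the same sum with link $B$ made ideal. Then $\Phi\le\Phi_A$. Equality holds at $y$, because either $n$ avoids $B$ or $P_B=1$ in all the profiles concerned. The derivative $\Phi_A'(y)$ vanishes in every case:

- for flow 3 at rate $z$, in both types, by (4);
- in Type I, for flow 3 at rate $2$ and for flows 1 and 2 at rate $C-\eta$, by (5);
- in Type II, for flows 1 and 2 at rates $2$ and $2+\eta$, by (6).

All loads on $A$ in Table I lie in $[a,a+\eta]$. For $x\le y+2\zeta$, the changed loads stay where $L$ is convex and nondecreasing, so $\Phi_A$ is concave there. For $x\ge y+2\zeta$, all changed loads are at least $a+2\zeta$, where $r_A\ge1$. Each marginal utility $U'(x)-1+P_A(1-xr_A)$ is then nonpositive. So $y$ maximizes $\Phi_A$, and hence $\Phi$.

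**Flow 4 below its cap.** In Type II, the rate $2C-\eta$ occurs only in $X$. The marginal utility vanishes there, so (3) applies.

**Bystanders not on $B$.** A bystander on neither link has utility $U$, which is largest at its cap. For a bystander on $A$ only, $\Phi$ is concave on $[1,2]$. Its derivative at $2$ is the weighted sum of $m(2,s_A)$ over all four profiles. Since $w_v\ge2$, this is at least the weighted sum of $m(w_v,s_A)$, which is zero by the victim's stationarity conditions. So the cap is optimal.

**Flows on $B$ at their caps.** These are all the remaining cases. We first check that, in the $X$ and $Y$ profiles concerned, each marginal utility at the cap is positive, and their weighted sum is at least some $c_0>0$ independent of $H$ and $\beta$.

- Flows 1 and 2 of Type I each see one $X$ profile, with marginal utility $U'(C)$.
- Flow 4 of Type II sees $Y$, with weight $\alpha\ge1$ and marginal utility $U'(2C)$.
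- Flow 3 of Type II sees $X$. There it has the same condition as flow 4 and a smaller rate, so its marginal utility is positive by Lemma 1. This value does not involve $H$ or $\beta$.
- A bystander has marginal utility $U'(2)$ in the $X$ profiles of Type I, and the previous argument applies to $X$ in Type II. In $Y$, its marginal utility is $U'(2)$ or $m(2,a+\zeta)$, and both are positive.

By Lemma 1, these bounds persist at all lower rates. Slowing down by $t>0$ therefore costs at least $c_0t$ on the $X$ and $Y$ profiles. Choose $H$ so large that
$$\frac{2(1+16C)}{2H-1}\le c_0 .$$

On a $Z$ profile, write the utility as $(U(x)-x)+xQ$. Slowing down by $t$ raises the first term by at most $t$. If $t\ge\eta/2$, the second term rises by at most $2C\le16Ct$. If $t\le\eta/2$, the load on $B$ stays in $[b+\eta/2,b+\eta]$. On that interval, $P_B$ and $P_B'$ tend to zero uniformly as $\beta\to\infty$. With $H$ fixed, we can thus choose $\beta$ so that $xQ$ is $1$-Lipschitz there and rises by at most $t$.

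The total gain on the $Z$ profiles is at most $2(1+16C)t/(2H-1)\le c_0t$. So the cap is optimal, and the distribution is a correlated equilibrium.

**Nash rates.** Consider a pure Nash equilibrium. Claim 3 is clear if $w_v=C$, so suppose that $w_v<C$. Then $g_v\le0$ by (3), which requires the load on $A$ to exceed $a\ge C$. Bystanders send at most 2, so $w_1+w_2+w_3>C$. Flows 1, 2 and 3 have the same cap, and all cross $A$, the only non-ideal link of the victim. Proposition 1 gives $w_v=\max\{w_1,w_2,w_3\}\ge C/3$. □
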